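\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Li}{Li}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A closed equation for the stationary covariance spectrum of continuous-time linear networks with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The principal component variances of a noise-driven linear network are the eigenvalues of the solution to a Lyapunov equation. For non-normal Gaussian weights, their limiting distribution is known in discrete time. In continuous time it has been found only near instability, because the Schwinger-Dyson equations form an infinite hierarchy. We close this hierarchy for every stable gain and every correlation $-1<\kappa<1$ between reciprocal weights. The key observation is that time reversal of the stationary process preserves the limiting distribution of the weights. The result is one explicit quadratic equation for a scalar function of two frequencies, whose unique power-series solution determines the whole limiting spectral distribution. It yields a concave variational formula for the spectral average of $\log(1+s\lambda)$ on an interval $0<s<s_{\ast}$, with $s_{\ast}=\infty$ for independent weights of variance at most $1/(2N)$. The same symmetry expresses the entropy of the stationary state as a pair interaction between eigenvalues of the weight matrix. For independent weights, we evaluate this entropy and the second moment of the precision matrix explicitly.
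\end{abstract}

\maketitle

\section{Introduction}

We study $N$ linear neurons driven by independent white noise $\mathbf{z}(t)$ of unit strength,
\begin{equation}\label{eq:dynamics}
\frac{d}{dt}\mathbf{x}(t)=-\bA\mathbf{x}(t)+\mathbf{z}(t),\qquad \bA=\bI-\bJ .
\end{equation}
The weights are drawn from the Gaussian elliptic ensemble. If $\bX$ has independent $\mathcal{N}(0,1/N)$ entries, then
\begin{equation}\label{eq:ensemble}
\bJ=\frac{\sqrt{g}}{2}\left[\sqrt{1+\kappa}\,(\bX+\bX^{\top})+\sqrt{1-\kappa}\,(\bX-\bX^{\top})\right].
\end{equation}
Off-diagonal weights have variance $g/N$, and $J_{ij}$ and $J_{ji}$ have correlation $\kappa$. Independent weights correspond to $\kappa=0$. Throughout, we fix parameters in the stable, non-normal range
\begin{equation}\label{eq:range}
g>0,\qquad -1<\kappa<1,\qquad (1+\kappa)\sqrt{g}<1,
\end{equation}
and write $\alpha=g(1-\kappa^{2})$. The stationary covariance $\bS$ solves $\bA\bS+\bS\bA^{\top}=\bI$.

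The spectrum of $\bS$ serves as a null model for principal component analysis of neural recordings \cite{pachitariu}, and \eqref{eq:dynamics} is a basic example of a non-equilibrium steady state \cite{godreche,fyodorov}. The spectrum is understood for reversible dynamics \cite{ferreira} and for normal weights \cite{fyodorov}. For non-normal weights, the mean eigenvalue follows from known traces of two resolvents \cite{mehlig,erdos}. The spectrum of the covariance at a single frequency is also known \cite{hu}, but it does not determine that of $\bS$.

Two recent papers are closest to ours. Zavatone-Veth \cite{zv} found a functional equation for the spectrum of the discrete-time model with $\kappa=0$. His proof combines free integration by parts with the phase symmetry of a circular element. He showed that in continuous time the same calculation gives an infinite hierarchy, and left its analysis open. Feng \cite{feng} then determined the scaling limit of the large eigenvalues in continuous time, for independent weights near instability, and found the rank exponent $4/3$. To our knowledge, no closed scalar equation for the continuous-time spectrum at fixed gain has been given. General linearization methods \cite{mingo} apply to polynomial approximations of $\bS$, but lead to matrix equations whose size grows with the accuracy required.

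Our main result is such an equation. To state it, let $c$ be the large-$N$ limit of $\bJ$, an elliptic element in a $C^{\ast}$-algebra with faithful trace $\tau$. Set $a=1-c$ and
\begin{equation}
\sigma=\int_{0}^{\infty}e^{-at}e^{-a^{\ast}t}\,dt,\qquad\text{so that}\qquad a\sigma+\sigma a^{\ast}=1 .
\end{equation}
Almost surely, the dynamics are stable for all large $N$, and the empirical spectral distribution of $\bS$ converges to the distribution $\mu_{c}$ of $\sigma$ (Appendix~\ref{app:free}). This law has compact support in $(0,\infty)$. We denote its moments by $m_{n}$ and its upper edge by $\lambda_{+}$.

The parameters enter the equation through one explicit function. For $z$ in the closed right half-plane $\Pi$, let $G(z)$ be the solution of $1+z=1/G+\kappa gG$ with $g|G|^{2}<1$, and define
\begin{equation}\label{eq:H}
H(z,w)=\frac{1-\kappa^{2}gG(z)G(w)}{1-gG(z)G(w)} .
\end{equation}
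For $\kappa=0$ we have $G(z)=1/(1+z)$. The unknowns are built from the resolvents
\begin{equation}
r_{z}=(z+a)^{-1},\qquad \hat r_{z}=(z+a^{\ast})^{-1},\qquad R=(1+s\sigma)^{-1},\qquad s\geq0,
\end{equation}
and are
\begin{equation}
S(z,w)=\alpha s\,\tau(R\,r_{z}\,\sigma\,r_{w}),\qquad U(z,w)=\alpha s\,\tau(r_{z}\,\sigma R\,\hat r_{w}).
\end{equation}
Both belong to the class $\cO$ of functions that are holomorphic near $\Pi^{2}$ and bounded on $\Pi^{2}$ by a multiple of $(1+|z|)^{-1}(1+|w|)^{-1}$. They contain the spectrum, since
\begin{equation}\label{eq:readout}
\lim_{z,w\to\infty}zw\,S(z,w)=\lim_{z,w\to\infty}zw\,U(z,w)=\alpha\int\frac{s\lambda}{1+s\lambda}\,d\mu_{c}(\lambda).
\end{equation}

\begin{theorem}\label{thm:closure}
Assume \eqref{eq:range}. For every $s\geq0$ and all real $\omega\neq\omega'$,
\begin{equation}\label{eq:main}
\left|1+U(i\omega,-i\omega')+\frac{s\,H(i\omega,-i\omega')}{i(\omega-\omega')}\right|^{2}
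=\bigl|1-S(i\omega,i\omega')\bigr|^{2}+\frac{s^{2}\,|H(i\omega,-i\omega')|^{2}}{(\omega-\omega')^{2}} .
\end{equation}
The Taylor series of $(S,U)$ at $s=0$ is the only formal power-series solution with coefficients in $\cO$ and no constant term. Hence \eqref{eq:main} and \eqref{eq:readout} determine $\mu_{c}$.
\end{theorem}

One equation suffices because $S$ and $U$ are two Wiener-Hopf components of a single real function of $(\omega,\omega')$. We give that form of the equation in Section~\ref{sec:variational}.

The equation is also the stationarity condition of a concave functional. Write $\Delta=\omega-\omega'$. For $\varphi(\omega,\omega')=\Re f(i\omega,i\omega')$ with $f\in\cO$, define
\begin{equation}\label{eq:functional}
\mathcal{J}_{s}[\varphi]=\iint\left[\frac{1}{2}\Li_{2}\!\left(-\frac{s^{2}}{\Delta^{2}}\right)-\frac{1}{2}\Li_{2}\!\left(-\frac{s^{2}|H(i\omega,-i\omega')|^{2}e^{-2\varphi}}{\Delta^{2}}\right)-\varphi^{2}\right]\frac{d\omega\,d\omega'}{(2\pi)^{2}},
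\end{equation}
where $\Li_{2}$ is the dilogarithm. Let $s_{\ast}$ be the infimum of those $s>0$ for which $1-S$ has a zero on $(i\mathbb{R})^{2}$, and let $H_{\ast}=\max_{\omega}H(i\omega,-i\omega)$.

\begin{theorem}\label{thm:variational}
Assume \eqref{eq:range}. For $0<s<s_{\ast}$,
\begin{equation}\label{eq:variational}
\int\log(1+s\lambda)\,d\mu_{c}(\lambda)=\frac{1}{\alpha}\max_{\varphi}\mathcal{J}_{s}[\varphi],
\end{equation}
and the unique maximizer is $\log|1-S(i\omega,i\omega')|$. If $H_{\ast}\leq2$, which for $\kappa=0$ means $g\leq1/2$, then $s_{\ast}=\infty$. Otherwise $s_{\ast}\geq1/[\lambda_{+}(H_{\ast}-2)]>0$.
\end{theorem}

Finally, we evaluate two statistics that depend on the small eigenvalues as well as the large ones. The first gives the entropy per neuron of the stationary state, which tends to $\frac12\int\log(2\pi e\lambda)\,d\mu_{c}$.

\begin{theorem}\label{thm:entropy}
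Assume \eqref{eq:range}, and let $\nu$ be the uniform probability measure on the filled ellipse with center $1$, real semi-axis $(1+\kappa)\sqrt g$, and imaginary semi-axis $(1-\kappa)\sqrt g$. Then
\begin{equation}\label{eq:entropy}
\int\log(2\lambda)\,d\mu_{c}(\lambda)=-\int\log(\Re z)\,d\nu(z)+\frac{\alpha}{2}\iint\frac{d\nu(z)\,d\nu(w)}{|z+\bar w|^{2}} .
\end{equation}
If $\kappa=0$, then with $\gamma=\sqrt{1-g}$ and $q=(1-\gamma)/(1+\gamma)$,
\begin{equation}\label{eq:explicit}
\int\log(2\lambda)\,d\mu_{c}(\lambda)=2\log(1+q)-q,\qquad
\int\frac{d\mu_{c}(\lambda)}{\lambda^{2}}=\frac{32\gamma^{3}}{g}\sum_{n=1}^{\infty}\frac{q^{n}(1+q^{n})}{(1-q^{n})^{3}}-4 .
\end{equation}
\end{theorem}

Thus, for independent weights and $g\uparrow1$, the geometric mean of the variances tends to $2/e$, and their mean inverse square tends to $8\zeta(3)-4$.

\section{Time reversal as a symmetry of the ensemble}\label{sec:reversal}

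The stationary process \eqref{eq:dynamics}, run backwards, is again an Ornstein-Uhlenbeck process. It has the same noise and the same covariance, but a different drift. We show here that the new drift has the same distribution as the old one. We work with complex matrices, taking $\bX$ in \eqref{eq:ensemble} to be complex Gaussian and replacing transposes by adjoints. This does not change the limit $c$. The density of $\bJ$ is then proportional to
\begin{equation}\label{eq:density}
\exp\left[-\frac{N}{\alpha}\left(\tr\bJ\bJ^{\ast}-\kappa\Re\tr\bJ^{2}\right)\right].
\end{equation}

Call $\bA$ stable if its eigenvalues $a_{1},\ldots,a_{N}$ have positive real parts. We use the classical decomposition of a stable drift \cite{kwon,godreche},
\begin{equation}
\bA=(\tfrac12\bI+\bL)\,\bS^{-1},\qquad \bS>0,\qquad \bL^{\ast}=-\bL .
\end{equation}
This restates $\bA\bS+\bS\bA^{\ast}=\bI$. By Lyapunov's theorem, it is a smooth bijection from all such pairs $(\bS,\bL)$ onto the stable matrices, with a smooth inverse. Time reversal is the involution $\bL\mapsto-\bL$, which sends $\bA$ to
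\begin{equation}
\tilde\bA=\bS\bA^{\ast}\bS^{-1}=\bS^{-1}-\bA .
\end{equation}
It has three properties.

First, it conjugates the eigenvalues, because $\tilde\bA$ is similar to $\bA^{\ast}$.

Second, it preserves the Frobenius norm. Indeed, $\tr\bA\bA^{\ast}-\tr\tilde\bA\tilde\bA^{\ast}=2\Re\tr(\bL\bS^{-2})=0$.

Third, it preserves Lebesgue measure. Differentiating the decomposition gives $(d\bA)\bS=d\bL-\bA\,d\bS$. The Hermitian part of the right side is $-\frac12(\bA\,d\bS+d\bS\,\bA^{\ast})$, which does not involve $d\bL$. The Jacobian matrix is therefore block triangular, and
\begin{equation}
d\bA=\text{const}\times(\det\bS)^{-2N}\prod_{i,j=1}^{N}(a_{i}+\bar a_{j})\;d\bS\,d\bL .
\end{equation}
By the first property, this density is unchanged by $\bL\mapsto-\bL$.

The density \eqref{eq:density} depends on $\bA$ only through $\tr\bA\bA^{\ast}$, $\Re\tr\bA$, and $\Re\tr\bA^{2}$. So, conditionally on stability, $(\tilde\bA,\bS)$ and $(\bA,\bS)$ have the same law for every $N$. Letting $N\to\infty$ (Appendix~\ref{app:free}), we find that $(\sigma a^{\ast}\sigma^{-1},\sigma)$ and $(a,\sigma)$ have the same joint $\ast$-moments. Since $\tau$ is faithful, there is a trace-preserving $\ast$-homomorphism $\theta$ of the algebra generated by $c$ with $\theta(\sigma)=\sigma$ and $\theta(a)=\sigma a^{\ast}\sigma^{-1}$. On resolvents it acts by
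\begin{equation}\label{eq:theta}
\theta(r_{z})=\sigma\hat r_{z}\sigma^{-1},\qquad \theta(\hat r_{z})=\sigma^{-1}r_{z}\sigma .
\end{equation}

We also use transposition, which is inherited from the real ensemble. The trace of a product of resolvents and functions of $\sigma$ is unchanged if we reverse the order of the factors and exchange $r_{z}\leftrightarrow\hat r_{z}$. Transposition gives $U(z,w)=U(w,z)$, and it shows that conjugating both arguments conjugates $S$ and $U$. Time reversal gives $\tau(Rr_{z}\sigma r_{w})=\tau(R\hat r_{z}\sigma\hat r_{w})$. Transposing the right side, we also obtain $S(z,w)=S(w,z)$.

\section{Derivation of the continuous-time functional equation}\label{sec:derivation}

The proof of \eqref{eq:main} has two stages. Integration by parts, used as in \cite{zv}, and time reversal give two linear equations for $S$ and $U$. Their coefficients involve one further unknown function. We then eliminate that function by forming a determinant.

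Let $\partial$ be the free difference quotient with $\partial a=1\otimes1$ and $\partial a^{\ast}=0$. The free Wick formula \cite{mingo} states that $\tau(cP)=g(\tau\otimes\tau)(\partial_{c^{\ast}}P+\kappa\,\partial_{c}P)$, and likewise with $c$ and $c^{\ast}$ exchanged. Combining the two, we have
\begin{equation}\label{eq:ibp}
\tau(\xi P)=\alpha\,(\tau\otimes\tau)\,\partial P,\qquad\text{where}\qquad \xi=\kappa c-c^{\ast}=a^{\ast}-\kappa a-1+\kappa .
\end{equation}
Appendix~\ref{app:free} justifies this rule for the operators used below, with
\begin{equation}\label{eq:derivatives}
\partial r_{z}=-r_{z}\otimes r_{z},\qquad \partial\hat r_{z}=0,\qquad
\partial\sigma=-\int_{v}r_{v}\otimes\sigma\hat r_{-v},\qquad
\partial R=s\int_{v}Rr_{v}\otimes\sigma\hat r_{-v}R .
\end{equation}
Here $\int_{v}$ stands for $\int_{-i\infty}^{i\infty}dv/2\pi i$. If $\psi$ is holomorphic near $\Pi$ and $\psi(u)=O(1/|u|)$, then closing the contour to the left gives $\int_{v}r_{v}\,\psi(-v)=\psi(a)$. It is therefore convenient to write
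\begin{equation}
\langle\psi(u)\rangle_{z}=\alpha\,\tau\bigl(R\,r_{z}\,\psi(a)\bigr)
\end{equation}
for any $\psi$ holomorphic near the spectrum of $a$, with $u$ a dummy variable. We also set
\begin{equation}
M(z)=\alpha\tau(Rr_{z}),\qquad h(z)=\alpha G(z)-M(z),\qquad b(z)=\alpha\tau(\sigma r_{z}).
\end{equation}
As $\tau(r_{z})=G(z)$ (Appendix~\ref{app:free}), we have $h(z)=\alpha s\,\tau(\sigma Rr_{z})$. Two explicit functions will appear:
\begin{equation}
p(z)=1-\kappa(1+z)-\alpha G(z),\qquad \ell(z,w)=1+w-\kappa(1+z)-\kappa\alpha G(w).
\end{equation}
Substituting $1+z=1/G(z)+\kappa gG(z)$, and the same for $w$, one checks that
\begin{equation}\label{eq:factor}
p(z)+w=\left[\frac{1}{G(w)}-\frac{\kappa}{G(z)}\right]\bigl[1-gG(z)G(w)\bigr],\qquad [p(z)+w]\,H(z,w)=\ell(z,w).
\end{equation}

Let $z,w\in\Pi$. We first apply \eqref{eq:ibp} to $P=r_{z}R\hat r_{w}$, and write $V=\alpha\tau(P)$. Since
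\[
\hat r_{w}\,\xi\,r_{z}=r_{z}-\kappa\hat r_{w}-(w+1-\kappa-\kappa z)\,\hat r_{w}r_{z},
\]
cyclicity and transposition give
\begin{align}
\alpha\,\tau(\xi P)&=M(z)-\kappa M(w)-(w+1-\kappa-\kappa z)V,\\
\alpha^{2}(\tau\otimes\tau)\partial P&=-\alpha G(z)V+\langle S(u,w)\rangle_{z}.
\end{align}
Our first equation is therefore
\begin{equation}\label{eq:first}
[p(z)+w]\,V=M(z)-\kappa M(w)-\langle S(u,w)\rangle_{z}.
\end{equation}
At $s=0$, together with \eqref{eq:factor}, it gives the known two-resolvent formula $1+\alpha\tau(r_{z}\hat r_{w})=H(z,w)$ \cite{mehlig}. Because $R=1-s\sigma R$, it follows that $V=H-1-U$ for all $s$.

Next we apply \eqref{eq:ibp} to $P=s\,r_{z}Rr_{w}\sigma$. The Lyapunov equation gives $r_{w}\sigma a^{\ast}=r_{w}-\sigma+w\,r_{w}\sigma$, so
\[
r_{w}\sigma\,\xi\,r_{z}=r_{w}r_{z}-\sigma r_{z}-\kappa\,r_{w}\sigma+(w-1+\kappa+\kappa z)\,r_{w}\sigma r_{z}.
\]
Using the symmetry of $S$, and differentiating each of the four factors of $P$, we get
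\begin{align}
\alpha\,\tau(\xi P)&=\Bigl\langle\frac{s}{u+w}\Bigr\rangle_{z}-h(z)-\kappa h(w)+(w-1+\kappa+\kappa z)\,S(z,w),\label{eq:lhs2}\\
\alpha^{2}(\tau\otimes\tau)\partial P&=-\alpha G(z)S(z,w)+\langle\Psi(u,w)\rangle_{z}-\Bigl\langle s\,\frac{b(w)+b(u)}{u+w}\Bigr\rangle_{z},\label{eq:rhs2}
\end{align}
where $\Psi(u,w)=\alpha s^{2}\tau(\sigma\hat r_{u}Rr_{w}\sigma)$. In this new correlator, $r$ and $\hat r$ stand on the opposite sides of $R$ from where they stand in $U$. Time reversal exchanges them. By \eqref{eq:theta} and the identity $s^{2}\sigma R\sigma=s\sigma-s\sigma R$,
\begin{equation}
\Psi(u,w)=\alpha s^{2}\tau(r_{u}\,\sigma R\sigma\,\hat r_{w})=\alpha s\,\tau(r_{u}\sigma\hat r_{w})-U(u,w).
\end{equation}
The Lyapunov equation also gives $r_{u}\sigma+\sigma\hat r_{w}=r_{u}\hat r_{w}+(u+w)\,r_{u}\sigma\hat r_{w}$. Taking the trace,
\begin{equation}\label{eq:U1}
\alpha\,\tau(r_{u}\sigma\hat r_{w})=\frac{1+b(u)+b(w)-H(u,w)}{u+w}.
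\end{equation}
Hence
\begin{equation}
\Psi(u,w)=s\,\frac{1+b(u)+b(w)}{u+w}-T(u,w),\qquad\text{where}\qquad T(u,w)=U(u,w)+\frac{sH(u,w)}{u+w}.
\end{equation}
Each term is holomorphic in $u$ near the spectrum of $a$, which lies in the open right half-plane. When we equate \eqref{eq:lhs2} and \eqref{eq:rhs2}, every bracket cancels except that of $T$. This leaves our second equation,
\begin{equation}\label{eq:second}
[p(z)-w]\,S(z,w)+h(z)+\kappa h(w)=\langle T(u,w)\rangle_{z}.
\end{equation}

We now eliminate $M$. Fix $w\in i\mathbb{R}$, and let $z$ initially lie on $i\mathbb{R}$ as well. The combination
\begin{equation}
\{\psi\}_{z}=M(z)\psi(-z)-\langle\psi(u)\rangle_{z}=\alpha\,\tau\!\left(R\,\frac{\psi(-z)-\psi(a)}{z+a}\right)
\end{equation}
contains a divided difference. It is therefore holomorphic in $z$ wherever $\psi(-z)$ is, even where $r_{z}$ does not exist. Put $\cS=1-S$ and $\cT=1+T$. Using \eqref{eq:factor} and $V=H-1-U$, equations \eqref{eq:second} and \eqref{eq:first} become
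\begin{align}
[p(z)-w]\,\cS(z,w)+M(z)\,\cT(-z,w)&=X_{1}(z,w),\label{eq:X1}\\
[p(z)+w]\,\cT(z,w)+M(z)\,\cS(-z,w)&=X_{2}(z,w),\label{eq:X2}
\end{align}
with
\begin{align}
X_{1}(z,w)&=1-\kappa(1+z)-w+\kappa h(w)+\{T(\cdot,w)\}_{z},\\
X_{2}(z,w)&=\ell(z,w)\Bigl(1+\frac{s}{z+w}\Bigr)+\kappa M(w)-\{S(\cdot,w)\}_{z}.
\end{align}
These expressions show that $X_{1}(z,w)$ and $X_{2}(z,-w)$ are holomorphic for $\Re z\leq0$, apart from at most a simple pole at $z=w$, and are $O(|z|)$ at infinity.

As is standard for Riemann-Hilbert problems, we apply Liouville's theorem to a determinant. For $z,w\in i\mathbb{R}$, define
\begin{equation}\label{eq:D}
D(z,w)=(z-w)^{2}\,\frac{\cS(z,w)\,\cS(-z,-w)-\cT(z,-w)\,\cT(-z,w)}{H(z,-w)\,H(-z,w)} .
\end{equation}
This is regular at $z=w$, and $D(z,w)=D(-z,-w)=D(w,z)$. Multiply \eqref{eq:X1} by $\cS(-z,-w)$. Then replace $w$ by $-w$ in \eqref{eq:X2}, multiply by $\cT(-z,w)$, and subtract. The terms containing $M(z)$ cancel, and \eqref{eq:factor} gives
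\begin{equation}\label{eq:Dleft}
D(z,w)=(z-w)^{2}\,\frac{X_{1}(z,w)\,\cS(-z,-w)-X_{2}(z,-w)\,\cT(-z,w)}{\ell(z,-w)\,H(-z,w)} .
\end{equation}

Suppose first that $\kappa\geq0$. For $\Re z\leq0$, the factor $H(-z,w)$ is bounded away from zero by \eqref{eq:H}. So is $\ell(z,-w)$, because $|G|<g^{-1/2}$ gives
\[
\Re\ell(z,-w)\geq1-\kappa-\kappa\alpha g^{-1/2}=(1-\kappa)\bigl[1-\kappa(1+\kappa)\sqrt g\,\bigr]>0 .
\]
Thus \eqref{eq:Dleft} continues $D(\cdot,w)$ holomorphically to the left half-plane, with growth $O(|z|^{3})$. The symmetry $D(z,w)=D(-z,-w)$ does the same on the right. By Liouville's theorem, $D$ is a polynomial in $z$ of degree at most three. Since $D(z,w)=D(w,z)$, it is a polynomial in both variables.

To identify it, send $z$ and $w$ to $i\infty$ with $z-w=\delta$ fixed. Then $S$, $U$, and $H-1$ tend to zero, and \eqref{eq:D} tends to $\delta^{2}-(\delta+s)(\delta-s)=s^{2}$. A polynomial with a finite limit along a line is constant on that line, so
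\begin{equation}
D(z,w)=s^{2}.
\end{equation}
At $z=i\omega$ and $w=i\omega'$, each of the three products in \eqref{eq:D} is a squared modulus, and this identity is \eqref{eq:main}.

It remains to treat $\kappa<0$. By \eqref{eq:ensemble}, $c$ is a linear combination of a fixed circular element and its adjoint, with coefficients real-analytic in $(g,\kappa)$. The operator $\sigma$ is obtained by applying the inverse of $x\mapsto ax+xa^{\ast}$ to $1$, so it is real-analytic too. Both sides of \eqref{eq:main} are therefore real-analytic on the connected open set \eqref{eq:range}. They agree where $\kappa>0$, and hence everywhere.

\section{Moments and a variational formula}\label{sec:variational}

We first show that \eqref{eq:main} determines the spectrum. When arguments are omitted in this section, $S$ is evaluated at $(i\omega,i\omega')$, and $U$ and $H$ at $(i\omega,-i\omega')$. Let $\Theta=2\Re(S+U)$. For any $S,U\in\cO$ and $\Re z,\Re w>0$, Cauchy's formula gives
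\begin{equation}\label{eq:cauchy}
S(z,w)=\iint\frac{\Theta(\omega,\omega')}{(z-i\omega)(w-i\omega')}\frac{d\omega\,d\omega'}{(2\pi)^{2}},\qquad
U(z,w)=\iint\frac{\Theta(\omega,\omega')}{(z-i\omega)(w+i\omega')}\frac{d\omega\,d\omega'}{(2\pi)^{2}} .
\end{equation}
Indeed, in each integral three of the four terms of $\Theta=S+\bar S+U+\bar U$ vanish when one contour is closed. Expanding the squares turns \eqref{eq:main} into an equation for the single function $\Theta$,
\begin{equation}\label{eq:scalar}
\Theta=|S|^{2}-|U|^{2}-\frac{2s}{\Delta}\Im\bigl[H\,(1+\bar U)\bigr].
\end{equation}
Insert $S=\sum_{n\geq1}s^{n}S_{n}$ and $U=\sum_{n\geq1}s^{n}U_{n}$. The coefficient of $s^{n}$ on the right involves only lower orders. It fixes $\Theta_{n}$, and \eqref{eq:cauchy} then fixes $S_{n}$ and $U_{n}$. By \eqref{eq:readout}, $\lim zw\,S_{n}=(-1)^{n-1}\alpha m_{n}$, and the moments determine the compactly supported law $\mu_{c}$. This completes the proof of Theorem~\ref{thm:closure}.

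We will use the following elementary rule. If $f$ is holomorphic near $\Pi$ and $wf(w)$ has a limit at infinity, then, integrating over symmetric intervals,
\begin{equation}\label{eq:half}
\int f(i\omega)\,\frac{d\omega}{2\pi}=\frac12\lim_{w\to\infty}wf(w).
\end{equation}
As an example of the recursion, we have $S_{1}(z,w)=[b(z)-b(w)]/(w-z)$, while $U_{1}$ is given by \eqref{eq:U1}. The latter also shows that $1+2\Re b(i\omega)=H(i\omega,-i\omega)$. Inserting these in \eqref{eq:scalar} and integrating $\Theta_{2}$ with \eqref{eq:half} gives
\begin{equation}
\alpha m_{2}=\iint\frac{H(i\omega,-i\omega)H(i\omega',-i\omega')-|H(i\omega,-i\omega')|^{2}}{\Delta^{2}}\,\frac{d\omega\,d\omega'}{(2\pi)^{2}} .
\end{equation}
For $\kappa=0$, evaluation by residues gives
\begin{equation}\label{eq:m2}
m_{1}=\frac{1}{2\gamma},\qquad m_{2}=\frac{3-2\gamma+4\gamma^{2}+2\gamma^{3}+\gamma^{4}}{32\gamma^{5}} .
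\end{equation}
The leading terms as $\gamma\downarrow0$ agree with the critical constants of \cite{feng}.

We turn to Theorem~\ref{thm:variational}, beginning with the bound on $s_{\ast}$. By \eqref{eq:theta}, $S(z,w)=\alpha\,\tau\bigl(s\sigma R\;\theta(\hat r_{z})\,r_{w}\bigr)$. For imaginary $z$, we have $\alpha\tau(r_{z}r_{z}^{\ast})=H(z,-z)-1\leq H_{\ast}-1$, and the same bound holds for $\hat r_{z}$. As $\theta$ preserves the trace, the Cauchy-Schwarz inequality gives
\begin{equation}
|S(i\omega,i\omega')|\leq\frac{s\lambda_{+}}{1+s\lambda_{+}}\,(H_{\ast}-1).
\end{equation}
This is less than one whenever $s\lambda_{+}(H_{\ast}-2)<1$, which proves the claims about $s_{\ast}$. For $\kappa=0$ we have $H_{\ast}=1/(1-g)$.

Next we take logarithms in \eqref{eq:main}. We claim that if $f\in\cO$ and $1+f$ has no zero on $(i\mathbb{R})^{2}$, then it has none on $\Pi^{2}$, so that $\log(1+f)\in\cO$. For $w\in i\mathbb{R}$, the number of zeros of $1+f(\cdot,w)$ in $\Pi$ is constant in $w$ by the argument principle, and it is zero for large $|w|$. So there are no zeros on $\Pi\times i\mathbb{R}$. The same argument, applied to $1+f(z,\cdot)$ for $z\in\Pi$, proves the claim.

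For $0<s<s_{\ast}$, the claim applies to $f=-S$. Hence $\varphi_{s}=\log|1-S|$ is an admissible argument of $\mathcal{J}_{s}$. It also applies to
\begin{equation}
W(z,w)=\frac{(z+w)\,U(z,w)+s\,[H(z,w)-1]}{z+w+s}.
\end{equation}
Indeed, $W\in\cO$ and $1+W=\cT/[1+s/(z+w)]$, so \eqref{eq:main} gives
\[
|1+W(i\omega,-i\omega')|^{2}=\frac{\Delta^{2}|1-S|^{2}+s^{2}|H|^{2}}{\Delta^{2}+s^{2}}>0 .
\]
Set $\chi=\log|1+W(i\omega,-i\omega')|$ and $y=\log(s/|\Delta|)$. Let $\mathcal{L}(y)=-\frac12\Li_{2}(-e^{2y})$, so that $\mathcal{L}'(y)=\log(1+e^{2y})$. The logarithm of \eqref{eq:main} reads
\begin{equation}\label{eq:log}
\mathcal{L}'(y+\log|H|-\varphi_{s})+2\varphi_{s}=\mathcal{L}'(y)+2\chi .
\end{equation}

In this notation, the integrand of $\mathcal{J}_{s}[\varphi]$ is $\mathcal{L}(y+\log|H|-\varphi)-\mathcal{L}(y)-\varphi^{2}$. It is strictly concave in $\varphi$, because $\mathcal{L}''<2$. We also have $\mathcal{L}'(y+x)\leq e^{2|x|}\mathcal{L}'(y)$ and $0<\mathcal{L}''\leq2\mathcal{L}'$. So the difference of the two $\mathcal{L}$ terms, and its derivative in $y$, are bounded by
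\begin{equation}\label{eq:dominate}
C\,\frac{\log(1+s^{2}/\Delta^{2})}{(1+|\omega|)(1+|\omega'|)} .
\end{equation}
The constant depends on $\varphi$ only through the norm $\sup(1+|\omega|)(1+|\omega'|)|\varphi|$. Integrating first at fixed $\Delta$ shows that \eqref{eq:dominate} has integral $O(s)$. Thus $\mathcal{J}_{s}$ converges absolutely and may be differentiated under the integral sign.

By \eqref{eq:log}, the first variation of $\mathcal{J}_{s}$ at $\varphi_{s}$ in the direction $\Re f(i\omega,i\omega')$ is
\[
-\Re\iint f(i\omega,i\omega')\left[\mathcal{L}'(y)+\log(1+W)+\overline{\log(1+W)}\right]\frac{d\omega\,d\omega'}{(2\pi)^{2}},
\]
with $W$ evaluated at $(i\omega,-i\omega')$. Each term vanishes by Cauchy's theorem. For the first, integrate over $\omega$ at fixed $\Delta$. For the second, integrate over $\omega$ at fixed $\omega'$. For the third, integrate over $\omega'$ at fixed $\omega$. In each case the integrand is holomorphic in a half-plane and decays quadratically. By strict concavity, $\varphi_{s}$ is the unique maximizer.

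To find the maximum $j(s)=\mathcal{J}_{s}[\varphi_{s}]$, note that
\[
\mathcal{J}_{s'}[\varphi_{s}]-\mathcal{J}_{s}[\varphi_{s}]\leq j(s')-j(s)\leq\mathcal{J}_{s'}[\varphi_{s'}]-\mathcal{J}_{s}[\varphi_{s'}].
\]
Since $\varphi_{s}$ is continuous in $s$ in the norm above, we may differentiate at fixed $\varphi$. With \eqref{eq:log}, this gives
\begin{equation}
s\,j'(s)=\iint\bigl[\mathcal{L}'(y+\log|H|-\varphi_{s})-\mathcal{L}'(y)\bigr]\frac{d\omega\,d\omega'}{(2\pi)^{2}}=\iint2(\chi-\varphi_{s})\,\frac{d\omega\,d\omega'}{(2\pi)^{2}} .
\end{equation}
As $w\to\infty$, both $wS(z,w)$ and $wW(z,w)$ tend to $h(z)$. By \eqref{eq:half}, the integral over $\omega'$ is therefore $2\Re h(i\omega)$. A second use of \eqref{eq:half} yields $s\,j'(s)=\alpha\,\tau(s\sigma R)$. Finally, $j(s)\to0$ as $s\downarrow0$, by \eqref{eq:dominate} and because $\varphi_{s}=O(s)$. Hence $j(s)=\alpha\,\tau(\log(1+s\sigma))$, which proves Theorem~\ref{thm:variational}.

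\section{Entropy and precision of the stationary state}\label{sec:entropy}

The entropy formula has an exact counterpart at finite $N$. Fix $a_{1},\ldots,a_{N}$ with positive real parts. Let $\bA$ be upper triangular with this diagonal, and with independent centered complex Gaussian entries of variance $v$ above it. We claim that
\begin{equation}\label{eq:finite}
\mathbb{E}\log\det(2\bS)=-\sum_{i}\log\Re a_{i}+\sum_{i<j}\mathbb{E}\log\left(1+\frac{v|Z|^{2}}{|a_{i}+\bar a_{j}|^{2}}\right),
\end{equation}
where $Z$ is a standard complex Gaussian variable.

Write the first row of $\bA$ as $(a_{1},\mathbf{t}^{\ast})$. Let $\bA_{1}$ and $\bS_{1}$ be the blocks that remain when the first row and column of $\bA$ and $\bS$ are deleted. The Lyapunov equation shows that $\bS_{1}$ is the stationary covariance of $\bA_{1}$. It also shows that the lower part of the first column of $\bS$ is $-(\bar a_{1}+\bA_{1})^{-1}\bS_{1}\mathbf{t}$. By block inversion, the first column of $\bK=\bS^{-1}$ is $K_{11}(1,\bm{\eta})$, where
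\[
\bm{\eta}=\bS_{1}^{-1}(\bar a_{1}+\bA_{1})^{-1}\bS_{1}\mathbf{t}=(\bar a_{1}+\tilde\bA_{1}^{\ast})^{-1}\mathbf{t}.
\]
The $(1,1)$ entry of $\bK\bA+\bA^{\ast}\bK=\bK^{2}$ gives $2\Re a_{1}=K_{11}(1+\Vert\bm{\eta}\Vert^{2})$. Therefore
\begin{equation}\label{eq:increment}
\frac{\det\bS}{\det\bS_{1}}=\frac{1}{K_{11}}=\frac{1+\Vert\bm{\eta}\Vert^{2}}{2\Re a_{1}} .
\end{equation}

The covariance enters $\bm{\eta}$ only through the time-reversed drift. By the Schur decomposition \cite{mehlig,bourgade}, a Haar-random unitary conjugate of $\bA_{1}$ has the law of a matrix with independent complex Gaussian entries of variance $v$, conditioned on its spectrum. By Section~\ref{sec:reversal}, the map $\bA_{1}\mapsto\tilde\bA_{1}^{\ast}$ preserves both this Gaussian measure on stable matrices and the spectrum. It also commutes with unitary conjugation, and $\mathbf{t}$ is isotropic and independent of $\bA_{1}$. So $\Vert\bm{\eta}\Vert$ has the law of $\Vert\mathbf{y}\Vert$, where $\mathbf{y}=(\bar a_{1}+\bA_{1})^{-1}\mathbf{t}$. This holds for almost every spectrum, and then for every spectrum by continuity.

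We compute $\mathbf{y}$ by back substitution, following Bourgade and Dubach \cite[Theorem 2.2]{bourgade}. Given the entries $y_{k}$ with $k>j$, the entry $y_{j}$ is a centered complex Gaussian with variance $v(1+\sum_{k>j}|y_{k}|^{2})/|\bar a_{1}+a_{j}|^{2}$. Hence
\begin{equation}\label{eq:product}
1+\Vert\bm{\eta}\Vert^{2}\overset{d}{=}\prod_{j=2}^{N}\left(1+\frac{v|Z_{j}|^{2}}{|a_{1}+\bar a_{j}|^{2}}\right),
\end{equation}
with independent copies $Z_{j}$ of $Z$. Taking expected logarithms in \eqref{eq:increment} and iterating proves \eqref{eq:finite}.

For the ensemble \eqref{eq:density}, the Schur form of $\bA$ given its eigenvalues is of this type, with $v=\alpha/N$. By the elliptic law \cite{hiai}, the empirical distribution of the $a_{i}$ converges weakly in probability to $\nu$. The bounds $2\Re a_{i}\geq1/\Vert\bS\Vert$ and $|a_{i}|\leq\Vert\bA\Vert$ show that, with probability tending to one, all $a_{i}$ lie in a fixed compact subset of the open right half-plane. On this event, $N^{-1}\log\det(2\bS)$ is bounded in $L^{2}$, by \eqref{eq:increment} and \eqref{eq:product}. It converges in probability to $\tau(\log2\sigma)$, so its conditional expectation given the eigenvalues does too. Dividing \eqref{eq:finite} by $N$ and using $\log(1+x)=x+O(x^{2})$, we obtain \eqref{eq:entropy}.

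For the rest of this section let $\kappa=0$. Multiplying \eqref{eq:entropy} by $g$ turns each $d\nu$ into area measure, divided by $\pi$, on the disk $|z-1|^{2}\leq g$. We differentiate in $g$. The integral of $|z+\bar w|^{-2}/\pi$ over $w$ in the disk is $-\log(1-g/|1+z|^{2})$. On the boundary circle we have $|1+z|^{2}-g=4\Re z$, and $\log|1+z|^{2}$ has mean $\log4$. Both terms of \eqref{eq:entropy} therefore contribute the same derivative,
\[
-\int_{0}^{2\pi}\log(1+\sqrt g\cos\vartheta)\,\frac{d\vartheta}{2\pi}=\log\frac{2}{1+\gamma}=\log(1+q).
\]
Since $g=4q/(1+q)^{2}$, this is the derivative of $g[\log(1+q)-q/2]$. Integrating from $g=0$ gives the first formula in \eqref{eq:explicit}. The first term of \eqref{eq:entropy} is the answer for a normal matrix with the same eigenvalues. For independent weights, non-normality thus exactly doubles the entropy gained over uncoupled neurons.

For the second formula, put $k=\sigma^{-1}=a+\theta(a)$, so that $\tau(k)=2$ and $\tau(k^{2})=2\tau(ka)$. Now $p(z)=1-g/(1+z)$ is a M\"obius map with fixed points $\pm\gamma$. Starting from $z_{0}=z>0$, its iterates are
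\begin{equation}\label{eq:orbit}
z_{n}=\gamma\,\frac{1+q^{n}x}{1-q^{n}x},\qquad x=\frac{z-\gamma}{z+\gamma},
\end{equation}
and they converge to $\gamma$. Set $w=z_{1}$ in \eqref{eq:second}, which removes the term in $S$, and let $s\to\infty$. Then $sR\to k$, $U$ stays bounded, and $h(z)\to g/(1+z)$. As $H(u,z_{1})=(1+u)/(u+z_{2})$, we find
\begin{equation}
\tau\bigl(k(1+a)\,r_{z_{0}}r_{z_{1}}r_{z_{2}}\bigr)=\frac{1}{1+z_{0}} .
\end{equation}
Define $Y_{2}(z)=\tau(k(1+a)r_{z_{0}}r_{z_{1}})$ and $Y_{1}(z)=\tau(k(1+a)r_{z})$. The resolvent identity and the relation $(1+z_{n})(1-z_{n+1})=g$ give
\[
Y_{2}(z_{0})-Y_{2}(z_{1})=\frac{z_{2}-z_{0}}{1+z_{0}}=\frac{2}{1+z_{0}}-\frac{2}{1+z_{1}} .
\]
So $Y_{2}(z)-2/(1+z)$ is invariant under $p$, and equals its value at $\gamma$. This constant is zero, as we see by letting $z\to\infty$. Applying the resolvent identity again,
\[
Y_{1}(z_{0})-Y_{1}(z_{1})=\frac{2(z_{1}-z_{0})}{1+z_{0}}=\frac{2}{g}\,(\gamma^{2}-z_{1}^{2}).
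\]
Summing along the orbit \eqref{eq:orbit} yields
\begin{equation}
Y_{1}(z)=Y_{1}(\gamma)-\frac{8\gamma^{2}}{g}\sum_{n=1}^{\infty}\frac{q^{n}x}{(1-q^{n}x)^{2}} .
\end{equation}
At large $z$, the coefficient of $1/z$ on the left is $2+\tau(k^{2})/2$. On the right we use $x=1-2\gamma/z+O(z^{-2})$. Comparing coefficients gives the second formula in \eqref{eq:explicit}, and completes the proof of Theorem~\ref{thm:entropy}.

The explicit results can be checked against each other at small $g$. Write $k=2(1+d)$, where $d=-(c+c^{\ast})/2+O(g)$ and $\tau(d)=0$. Through order $g^{2}$, the semicircle law gives $\tau(d^{4})=g^{2}/2$. To this order, the four formulas in \eqref{eq:explicit} and \eqref{eq:m2} involve only two other unknowns. All four are satisfied by $\tau(d^{2})=g/2-g^{2}/8$ and $\tau(d^{3})=0$.

\section{Discussion}

The discrete- and continuous-time problems close for different reasons. In discrete time, phase symmetry makes the correlators $\tau(c^{n}R)$ vanish for $n\geq1$ \cite{zv}. In continuous time they survive, and are collected in the function $M$. Time reversal supplies a second linear equation with the same coefficient $M$, which then drops out of the determinant. The symmetry belongs to the ensemble and not to its members: a given network is irreversible, but its time reverse is an equally likely network. Because the argument does not use phase symmetry, it covers partially symmetric weights as well.

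Our results have two limitations. First, the unknown in \eqref{eq:scalar} depends on two frequencies in addition to $s$. The equation is therefore less elementary than its discrete-time counterpart, and we have not extracted a formula for the density or its edges. Second, we proved the variational formula only for $s<s_{\ast}$. This interval is enough to determine $\mu_{c}$, and \eqref{eq:main} holds for all $s\geq0$, but we do not know whether $s_{\ast}$ is ever finite. Removing this restriction would be useful near instability, where each trial function in \eqref{eq:variational} would give a bound. The crossover between symmetric and non-symmetric critical spectra as $\kappa\uparrow1$, which bears on the comparison with data in \cite{pachitariu}, is a natural case to study.

Finally, \eqref{eq:finite} holds for arbitrary stable eigenvalues and any strength of the Gaussian feedforward couplings between Schur modes. Models of this kind were used in \cite{fyodorov} to vary non-normality at fixed spectrum. It would be interesting to know whether \eqref{eq:main} extends to them, with $H$ again given by the trace of two resolvents.

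\appendix

\section{Spectral convergence and free differencing}\label{app:free}

\subsection{The elliptic element}

The $\ast$-moments of $c$ are sums over non-crossing pairings, with $\tau(cc^{\ast})=g$ and $\tau(c^{2})=\kappa g$. They are realized by the vacuum state on the full Fock space \cite{mingo} if we take $c=\sqrt g\,(l_{1}+l_{2}^{\ast})$, where $l_{1}$ and $l_{2}$ are creation isometries with $l_{2}^{\ast}l_{1}=\kappa$. For $t=\sqrt g\,G$,
\[
(1-t\,l_{2}^{\ast})(1-t\,l_{1})=G\,(1/G+\kappa gG-c).
\]
If $0<|t|<1$, both factors on the left are invertible, and the inverse of their product has vacuum expectation $1$. As $G$ ranges over this punctured disk, $1/G+\kappa gG$ covers once the exterior of the centered ellipse with semi-axes $(1\pm\kappa)\sqrt g$. Under \eqref{eq:range}, the spectrum of $a$ thus lies in the open right half-plane, and $\tau(r_{z})=G(z)$ on $\Pi$. In particular $\Vert e^{-at}\Vert$ decays exponentially, so $\sigma$ is bounded. It is also invertible, since $e^{-at}e^{-a^{\ast}t}\geq e^{-2\Vert a\Vert t}$.

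\subsection{Convergence of spectra}

For $\kappa=0$, convergence was proved in \cite{zv}. We give a short argument for all $\kappa$ from the same input, namely strong convergence. Almost surely, for every non-commutative polynomial $P$, the normalized trace and the operator norm of $P(\bJ,\bJ^{\ast})$ converge to those of $P(c,c^{\ast})$. This was proved for complex Gaussian matrices in \cite{haagerup} and for real ones in \cite{schultz}.

Given $0<\epsilon<1$, choose a self-adjoint polynomial $P$ so close to $\sigma$ that it is positive and invertible, with $\Vert aP+Pa^{\ast}-1\Vert<\epsilon$. By strong convergence, $\bP=P(\bJ,\bJ^{\ast})$ has the same properties for all large $N$. Testing $\bA\bP+\bP\bA^{\ast}>0$ on a left eigenvector shows that $\bA$ is stable. Then
\[
\bP=\int_{0}^{\infty}e^{-\bA t}(\bA\bP+\bP\bA^{\ast})e^{-\bA^{\ast}t}\,dt,
\qquad\text{so}\qquad (1-\epsilon)\bS\leq\bP\leq(1+\epsilon)\bS .
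\]
The same inequalities relate $P$ and $\sigma$. Thus $\bS$ and $\sigma$ are approximated in norm by the same polynomials, uniformly for large $N$. It follows that normalized traces and norms of $\ast$-polynomials in $(\bA,\bS)$ converge to those in $(a,\sigma)$. Since $\bS\geq\bI/(2\Vert\bA\Vert)$, polynomial approximation extends this to $\bS^{-1}$ and $\log\bS$.

\subsection{Integration by parts beyond polynomials}

Call a pair $(P,Q)$ admissible if there are polynomials $P_{n}$ with $P_{n}\to P$ in norm and $\partial P_{n}\to Q$ in the projective tensor norm. We then write $Q=\partial P$. Both sides of \eqref{eq:ibp} are continuous in these norms, so the identity holds for admissible pairs.

Admissible pairs are closed under limits, and under products by the Leibniz rule. They are also closed under inversion, with $\partial(P^{-1})=-(P^{-1}\otimes1)\,\partial P\,(1\otimes P^{-1})$. To see this, choose a polynomial $P_{0}$ with $\Vert1-P_{0}P\Vert<1$, and differentiate $P^{-1}=\sum_{n\geq0}(1-P_{0}P)^{n}P_{0}$ term by term. Finally, the exponential series gives $\partial e^{-at}=-\int_{0}^{t}e^{-au}\otimes e^{-a(t-u)}\,du$, which decays exponentially in $t$. Integrating,
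\[
\partial\sigma=-\int_{0}^{\infty}e^{-au}\otimes\sigma e^{-a^{\ast}u}\,du=-\int_{v}r_{v}\otimes\sigma\hat r_{-v},
\]
where the last step is Parseval's identity. This establishes \eqref{eq:derivatives}.

\end{document}
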